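\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\NN{\mathbb{N}}
\newcommand\RR{\mathbb{R}}
\newcommand\CC{\mathbb{C}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\eps{\varepsilon}
\newcommand\Hole{\mathrm{Hole}}
\newcommand\KL{\mathrm{KL}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The lower tail of the largest root of Kac polynomials:\\ a phase transition at Gaussian tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We estimate the probability that all the roots of a Kac polynomial lie in a disk of radius close to one, for i.i.d.\ centered coefficients of variance one. In the limit of infinite degree, this is the probability that a random power series has no zero in the disk of radius $e^{-1/(2N)}$, with $N\to\infty$. For complex Gaussian coefficients it equals $\exp(-(\pi^2/6+o(1))N)$ by a theorem of Peres and Vir\'ag. We show that the speed $N$ is a critical phenomenon. If $-\log\PP(|a_0|>x)\sim bx^\alpha$, the speed is $(N\log N)^{\alpha/2}$ for $\alpha<2$ and $N$ for $\alpha=2$. For $\alpha>2$, and for every bounded law, it is given by an integral of the concentration function: it is $N\log N$ when there is an atom and $N\log^2N$ when there is a bounded density. We obtain the exact leading constant for every $\alpha\ne2$, and an equivalent of the probability itself for regularly varying tails of exponent larger than two. In finite degree $n$, under the same assumption on $\log\PP(|a_0|>x)$ and for a bounded density which is bounded below near the origin, the lower tail becomes universal as the radius crosses a window of width $\log n/n$ around one.
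\end{abstract}

\section{Introduction}

Let $(a_k)_{k\ge0}$ be i.i.d.\ real or complex random variables, and set
\[ P_n(z)=\sum_{k=0}^n a_kz^k,\qquad n\in\NN\cup\{\infty\}. \]
In the whole paper we assume that
\begin{equation}\label{standing}
\EE(a_0)=0\quad\text{and}\quad\EE(|a_0|^2)=1.
\end{equation}
Most roots of the Kac polynomial $P_n$ approach the unit circle \cite{IZ}, and their local statistics there depend very little on the law of $a_0$ \cite{LMS,TV}. The extremal roots behave differently. Write $x_n^{(n)}$ for the largest modulus of a root of $P_n$, with $x_n^{(n)}=\infty$ if $a_n=0$. Write $x^{(\infty)}$ for the inverse of the smallest modulus of a zero of $P_\infty$ in the unit disk, with $x^{(\infty)}=1$ if there is no zero. Butez \cite{But} observed that $x_n^{(n)}$ converges in law to $x^{(\infty)}$, and bounded the upper tail of these variables from below in terms of the law of $a_0$ near the origin.

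The subject of this paper is the other tail: how unlikely is it that the largest root does stay close to the unit circle? Let $\Hole_n(r)$ be the event that $P_n$ does not vanish in the open disk $D(0,r)$. Reversing the order of the coefficients gives
\begin{equation}\label{reverse}
\PP(x_n^{(n)}\le t)=\PP(\Hole_n(1/t)),\qquad\text{and}\qquad\PP(x^{(\infty)}\le t)=\PP(\Hole_\infty(1/t))\ \text{ for }t>1.
\end{equation}
The question is therefore one about hole probabilities. For $t>1$ we put
\[ N=\frac1{2\log t},\qquad\text{so that }N\sim\frac1{2(t-1)}\text{ as }t\downarrow1. \]
For standard complex Gaussian coefficients the zeros of $P_\infty$ are determinantal, and Peres and Vir\'ag \cite{PV} found that
\begin{equation}\label{gauss}
\PP(x^{(\infty)}\le t)=\prod_{k\ge1}(1-t^{-2k})=\exp\Big(-\Big(\frac{\pi^2}6+o(1)\Big)N\Big).
\end{equation}
Buckley, Nishry, Peled and Sodin \cite{BNPS} estimated the hole probability of Gaussian series whose variances behave like a power of $k$. We know of no earlier result giving even the order of magnitude of $\log\PP(x^{(\infty)}\le t)$ for a non-Gaussian law.

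The answer depends on two features of the law. We say that $a_0$ has \emph{tail exponent} $\alpha\in(0,\infty)$ if, for some $b>0$,
\[ -\log\PP(|a_0|>x)\sim bx^\alpha\qquad(x\to\infty), \]
and tail exponent $\alpha=\infty$ if $a_0$ is bounded. The second feature is the concentration function $Q$. We set
\[ \kappa=\frac12-\frac1\alpha,\qquad Q(\eps)=\sup_{w\in\CC}\PP(|a_0-w|\le\eps),\qquad p=\lim_{\eps\to0}Q(\eps)=\max_{w\in\CC}\PP(a_0=w). \]

\begin{theorem}[Main result]\label{main}
Assume \eqref{standing} and let $t\downarrow1$.
\begin{enumerate}
\item If $x\mapsto\PP(|a_0|>x)$ is regularly varying at infinity with index $-\nu$, where $\nu>2$, then
\[ \PP(x^{(\infty)}\le t)\sim\PP\big(|a_0|>\sqrt{N\log N}\big). \]
\item If $a_0$ has tail exponent $\alpha\in(0,2)$, then
\[ -\log\PP(x^{(\infty)}\le t)\sim b\Big(\Big(1-\frac\alpha2\Big)N\log N\Big)^{\alpha/2}. \]
\item If $a_0$ has tail exponent $2$, there are constants $0<c<C$ such that, for $t$ close to $1$,
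\[ cN\le-\log\PP(x^{(\infty)}\le t)\le CN. \]
\item If $a_0$ has tail exponent $\alpha\in(2,\infty]$, then
\[ -\log\PP(x^{(\infty)}\le t)\sim2N\int_{N^{-\kappa}}^1\log\frac1{Q(\eps)}\,\frac{d\eps}\eps. \]
This is equivalent to $2\kappa\log(1/p)\,N\log N$ if $p>0$, and to $d\kappa^2N\log^2N$ if $\log Q(\eps)\sim d\log\eps$ as $\eps\to0$ for some $d>0$.
\end{enumerate}
\end{theorem}

\noindent No density, symmetry or other regularity is assumed. Here is what the theorem gives for some usual laws, normalized as in \eqref{standing}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Law of the coefficients & Equivalent of $-\log\PP(x^{(\infty)}\le t)$\\
\hline
Student with $\nu>2$ degrees of freedom & $(\nu/2)\log N$\\
Centered exponential & $(N\log N/2)^{1/2}$\\
Complex Gaussian (from \cite{PV}) & $(\pi^2/6)N$\\
Uniform on $\{-1,1\}$ & $(\log2)N\log N$\\
Uniform on an interval or on a circle & $(1/4)N\log^2N$\\
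Uniform on a disk & $(1/2)N\log^2N$\\
\hline
\end{tabular}
\end{center}

The transition can be understood as follows. On the circle of radius $1/t$ the typical size of $P_\infty$ is $\sqrt N$. On the hole event, the geometric mean of $|P_\infty|$ on this circle is $|a_0|$. Hence either $a_0$ is very large, or the whole series is abnormally small. For $\alpha<2$ the first option is cheaper. The coefficient $a_0$ does not have to exceed the typical maximum $\sqrt{N\log N}$ of the series, because the $N^{\alpha/2}$ highest peaks can be removed at a negligible cost. This accounts for the factor $1-\alpha/2$. For $\alpha>2$ one can only afford $|a_0|\approx N^{1/\alpha}$. The absence of zeros then essentially prescribes each $a_k$, given the previous ones, up to an error $N^{-\kappa}t^k$.

For Wigner matrices, stretched exponential entries also lower the speed of large deviations, through a few large entries \cite{BC,Aug}. Point (2) is of this kind. Point (4) shows that for polynomials the speed changes on the light side of the Gaussian as well.

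The proofs use no formula for the joint law of the zeros. For point (4), we use that the Taylor coefficients of the logarithm of a bounded zero-free function are the Fourier coefficients of a measure, and we cover these by Maurey's empirical method \cite{Pis}. The closest earlier idea we know is that of Dubickas and Konyagin \cite{DK}, who count integer polynomials of bounded Mahler measure through the power sums of their roots. For the upper bounds in points (1) to (3), we apply a concentration inequality to a smoothed count of the zeros which survive a perturbation. Nguyen and Zeitouni \cite{NZ} combined stability and concentration in a related way for real zeros. The matching lower bounds follow the scheme of \cite{BNPS}, in which $a_0$ dominates the rest of the series. The Gaussian correlation inequality used there is replaced by arguments inspired by the work of Spencer \cite{Spe}.

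\subsection*{Polynomials of finite degree.}
The empirical measure of the roots satisfies a large deviation principle at speed $n^2$ \cite{ZZ}, which is the same for a large class of densities \cite{BZ}. For complex Gaussian coefficients and fixed $t<1$, Barhoumi-Andr\'eani \cite{BA} gave precise asymptotics for $\PP(x_n^{(n)}\le t)$, with leading term $\exp(-n^2\log(1/t))$. The contrast between universal large deviations and a non-universal largest root was pointed out in \cite{But}. The next theorem locates the passage from one behavior to the other. We write $s_+=\max(s,0)$ and $s_-=\max(-s,0)$.

\begin{theorem}[Finite degree]\label{finite}
Assume \eqref{standing} and that $a_0$ has tail exponent $\alpha\in(0,\infty]$. Let $n\to\infty$.
\begin{enumerate}
\item Suppose that $a_0$ has a bounded density on $\RR$ (put $d=1$) or on $\CC$ (put $d=2$), which is bounded below by a positive constant near $0$. Then, uniformly in $s\in\RR$,
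\[ -\frac{\log\PP\big(x_n^{(n)}\le n^{s/n}\big)}{n\log n}=d\int_0^1(\kappa-sy)_+\,dy+o(1+s_-). \]
\item Suppose that $\alpha>2$ and $p>0$. Then, for every fixed $s>0$,
\[ -\log\PP\big(x_n^{(n)}\le n^{s/n}\big)\sim\min(1,\kappa/s)\log(1/p)\,n. \]
\end{enumerate}
\end{theorem}

\noindent In the setting of point (1), put $t=n^{s/n}$. When $s\to-\infty$ we get $-\log\PP(x_n^{(n)}\le t)\sim\frac d2n^2\log(1/t)$, whatever $\alpha$ is. When $s=0$ we find that all the roots lie in the closed unit disk with probability $n^{-d\kappa_+n+o(n)}$. For random signs, point (2) is a counting statement with a threshold at $s=1/2$.

\begin{corollary}[Littlewood polynomials]
Let $s>0$. The number of polynomials of degree $n$ with coefficients $\pm1$ whose roots all have modulus at most $n^{s/n}$ is $2^{(1-\frac1{2s})_+n+o(n)}$.
\end{corollary}

\section{Proofs of the results}

Unless stated otherwise, $N$ is large and
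\[ r=1/t=e^{-1/(2N)},\qquad L=\log N,\qquad\Hole=\Hole_\infty(r),\qquad W=\sum_{k\ge0}|a_k|^2r^{2k}. \]
We write $\|f\|_r=\sup_{|z|\le r}|f(z)|$ and $\|f\|_\infty=\sup_{|z|\le1}|f(z)|$. The positive constants $c,C$ may depend on the law of $a_0$ and on parameters which have been fixed, but not on $N$ or $n$.

We use three classical inequalities. By Bernstein's bound on the derivative, a polynomial $f$ of degree at most $m$ satisfies, for every integer $M>\pi m$,
\begin{equation}\label{grid}
\|f\|_\infty\le(1-\pi m/M)^{-1}\max_{z^M=1}|f(z)|.
\end{equation}
By symmetrization and the Salem--Zygmund inequality \cite[Chapter 6]{Kah}, independent centered random variables $X_1,\dots,X_m$, $m\ge2$, satisfy
\begin{equation}\label{SZ}
\EE\Big\|\sum_{k=1}^mX_kz^k\Big\|_\infty\le C\Big(\log m\sum_{k=1}^m\EE|X_k|^2\Big)^{1/2}.
\end{equation}
Finally, if $\KL$ denotes relative entropy, then for two probability measures and an event $E$,
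\begin{equation}\label{entropy}
\log\mu(E)\ge-\frac{\KL(\mu'|\mu)+\log2}{\mu'(E)}.
\end{equation}

The proofs rest on four lemmas. The first two bound the hole probability from above.

\begin{lemma}\label{smalla0}
Let $m\ge2$ be an integer, $m\le n\le\infty$, and let $r>0$ be arbitrary, with $r<1$ if $n=\infty$. For $0<\delta<1$ and $B\ge eA>0$ we have, with an absolute constant $C$,
\[ \PP\big(\Hole_n(r),\ |a_0|\le A,\ \|P_n\|_r\le B\big)\le e^{C\delta^{-2}\log^2(m/\delta)}\prod_{k=1}^mQ\Big(2\delta A\log(B/A)\,r^{-k}\Big). \]
\end{lemma}

\begin{proof}[Proof of the lemma]
Let $\lambda$ be a probability measure on the unit circle, and draw $q=\lceil17\delta^{-2}\log(4m)\rceil$ independent points with law $\lambda$. By Hoeffding's inequality, the $k$-th Fourier coefficient of their empirical measure is within $\delta/2$ of $\hat\lambda(k)$ for all $1\le k\le m$, except with probability at most $4me^{-q\delta^2/16}<1$. Moving the points to a fixed grid of mesh at most $\delta/(2m)$ changes these coefficients by at most $\delta/2$. So there is a set $\mathcal Y\subset\CC^m$ with at most $(Cm/\delta)^q$ elements such that every $\lambda$ satisfies $\max_{1\le k\le m}|\hat\lambda(k)-y_k|\le\delta$ for some $y\in\mathcal Y$.

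When $a_0\ne0$, expand $\log(P_n(rz)/a_0)=\sum_{k\ge1}\beta_kz^k$ near the origin. For $k\le m$,
\begin{equation}\label{triangular}
\beta_k=r^ka_k/a_0+\text{a function of }(a_0,\dots,a_{k-1}).
\end{equation}
On the event of the lemma, $\log(B/|P_n(rz)|)$ is harmonic and non-negative in the unit disk. By Herglotz's theorem it is the Poisson integral of $\Lambda\lambda$, where $\Lambda=\log(B/|a_0|)$ and $\lambda$ is a probability measure. This means that $\beta_k=-2\Lambda\hat\lambda(k)$. Our event is thus contained in the union over $y\in\mathcal Y$ of the events
\[ \big\{0<|a_0|\le A,\ |\beta_k+2\Lambda y_k|\le2\Lambda\delta\text{ for }1\le k\le m\big\}. \]
Fix $y$. By \eqref{triangular}, the $k$-th condition confines $a_k$ to a closed disk determined by $a_0,\dots,a_{k-1}$, of radius $2\delta|a_0|\Lambda r^{-k}$. Since $x\log(B/x)$ increases on $(0,B/e]$, this radius is at most $2\delta A\log(B/A)r^{-k}$. Integrate successively over $a_m,\dots,a_1$, and sum over $y$.
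\end{proof}

\begin{lemma}\label{smallW}
For every $\eps>0$ there are $u_0,c,C>0$ such that, for $N$ large and $u_0\le u\le L$,
\[ \PP(\Hole,\ W\le u^2N)\le C\exp\big(-cNe^{-(1+\eps)u^2}\big). \]
\end{lemma}

\begin{proof}[Proof of the lemma]
We choose, in this order, a small $\eta\in(0,1/20)$, a small $\omega>0$, a large $R$ and a large $u_0$.

\emph{Step 1: conditioning.} Let $M=\lceil RN\rceil$ and $I=\{0\le k<M:|a_k|\le R\}$. As $\PP(|a_0|>R)\le R^{-2}$, we have $M-|I|\le2N/R$ outside an event of probability $e^{-cN}$. We condition on $I$ and on $(a_k)_{k\notin I}$. It is enough to bound the conditional probability of $\Hole$ when $M-|I|\le2N/R$ and $\sum_{k\notin I}|a_k|^2r^{2k}\le u^2N$. Write
\[ P_\infty(z)=h(z)+\sum_{k\in I}\xi_kz^k,\qquad\xi_k=a_k-\EE\big(a_0\,\big|\,|a_0|\le R\big). \]
The function $h=\sum h_kz^k$ is now deterministic, and $\sum|h_k|^2r^{2k}\le(u^2+1)N$ if $R$ is large. The $\xi_k$ are i.i.d., centered and bounded. Put $\sigma^2=\EE|\xi_k|^2$ and $\tau=\EE\xi_k^2$. Then $|\tau|\le\sigma^2\le1$, and $\sigma^2\to1$ as $R\to\infty$.

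Let $\|\cdot\|$ be the norm of the Hardy space $H^2$ of the unit disk. For $\theta_j=\theta_0+2\pi j/M$, $0\le j<M$, define
\[ (T_jf)(\zeta)=N^{-1/2}f\big(re^{i\theta_j+\eta(\zeta-1)/N}\big),\qquad|\zeta|\le1. \]
The argument of $f$ lies in $D(0,r)$ when $|\zeta|<1$, and $\|T_jz^k\|\le N^{-1/2}r^k$. By Parseval's identity, averaging over $\theta_0$, we can fix $\theta_0$ so that
\begin{equation}\label{parsevalh}
\frac1M\sum_j\|T_jh\|^2\le u^2+1.
\end{equation}
The discrete Parseval identity gives $\sum_j\|T_jf\|^2\le(M/N)\sum_k|f_k|^2$ for $f=\sum_{k<M}f_kz^k$. By duality,
\begin{equation}\label{dual}
\sum_{k<M}\Big|\sum_j\langle F_j,T_jz^k\rangle\Big|^2\le\frac MN\sum_j\|F_j\|^2\qquad\text{for all }F_0,\dots,F_{M-1}\in H^2.
\end{equation}
Let $\mathcal Z\subset H^2$ be the set of functions with no zero in the open unit disk, and set
\[ D(F)=\min\big(1,\operatorname{dist}(F,\mathcal Z)^2\big),\qquad D_j=D(T_jP_\infty),\qquad Z=\sum_jD_j^2. \]
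On $\Hole$ we have $Z=0$.

\emph{Step 2: the lower tail of $Z$.} For every $F\in H^2$ there is $G\in H^2$ with $\|G\|^2\le4D(F)$ and
\[ D(F+V)\le D(F)+\re\langle G,V\rangle+\|V\|^2\qquad\text{for all }V\in H^2. \]
Indeed, take $G=0$ if $D(F)=1$. Otherwise take a weak limit point of $2(F-Y_i)$, where $Y_i\in\mathcal Z$ is a minimizing sequence for the distance. Let $G_j$ correspond to $F=T_jP_\infty$.

Replace one variable $\xi_k$ by an independent copy $\xi_k'$, and call $Z^{(k)}$ the new value of $Z$. Then $T_jP_\infty$ moves by $V_j=(\xi_k'-\xi_k)T_jz^k$, with $\|V_j\|^2\le4R^2/N$. Squaring the last display, we see that $D_j^2$ increases by at most $2D_j\re\langle G_j,V_j\rangle+10D_j\|V_j\|^2+2\|V_j\|^4$. Since $\sum_jD_j\le\sqrt{MZ}$,
\[ Z^{(k)}-Z\le4R\Big|\sum_j\langle D_jG_j,T_jz^k\rangle\Big|+C\frac{\sqrt{MZ}}N+C\frac M{N^2}. \]
With \eqref{dual} and $\|D_jG_j\|^2\le4D_j^2$, this yields
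\[ V_-:=\sum_{k\in I}\EE\big((Z^{(k)}-Z)_+^2\,\big|\,\xi\big)\le C(Z+1). \]
If a function $Z$ of independent variables satisfies $V_-\le g(Z)$ with $g$ non-decreasing, then $\PP(Z<\EE Z-x)\le\exp(-x^2/(4\EE g(Z)))$ for all $x>0$ \cite[Theorem 6]{BLM}. Therefore
\begin{equation}\label{lowertail}
\PP(Z=0)\le Ce^{-c\,\EE Z}.
\end{equation}

\emph{Step 3: the mean of $Z$.} Call $j$ good if $\|T_jh\|^2\le(1+\eta)(u^2+1)$ and $\theta_j$ is at distance at least $\eta/10$ from $\pi\mathbb Z$. By \eqref{parsevalh} and Markov's inequality, at least $\eta M/2$ indices are good. In view of \eqref{lowertail}, it remains to show that
\begin{equation}\label{onewindow}
\PP(D_j=1)\ge e^{-(1+\eps)u^2}\qquad\text{for every good }j.
\end{equation}
Fix a good $j$, and put $y_k=T_jz^k$, $Y=\sum_{k\in I}\xi_ky_k$ and $\rho=1+2\eta$. We have $y_k(0)^2=N^{-1}e^{2ik\theta_j}e^{-\rho k/N}$ and $y_k'(0)=\eta(k/N)y_k(0)$. For $l=0,1,2$, Riemann sums and summation by parts give respectively
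\begin{equation}\label{riemann}
\sum_{k\in I}\Big(\frac kN\Big)^l|y_k(0)|^2=\frac{l!}{\rho^{l+1}}+O\Big(\frac1R\Big)+o(1),\qquad\sum_{k\in I}\Big(\frac kN\Big)^ly_k(0)^2=O\Big(\frac1R\Big)+o(1).
\end{equation}
The terms $O(1/R)$ account for the indices outside $I$, and their constants are absolute.

Let $q_0=-\rho\,(T_jh)(0)$, so that $|q_0|\le2u$. Choose the sign of $q_1=\pm\eta u$ so that
\[ \big|(T_jh)'(0)+\eta(q_0\rho^{-2}+q_1\rho^{-3})\big|\ge\eta^2u\rho^{-3}\ge\eta^2u/2. \]
Let $\tilde\PP$ be the product measure under which the law of $\xi_k$ is tilted by a density proportional to $\exp(2\re(\overline{\lambda_k}\xi_k))$, where
\[ \lambda_k=\big(q_0+q_1(k/N-1/\rho)\big)\overline{y_k(0)}=O(u/\sqrt N). \]
By Taylor's formula, the tilted law of $\xi_k$ has mean $\sigma^2\lambda_k+\tau\overline{\lambda_k}+O(|\lambda_k|^2)$, variance $\sigma^2+o(1)$, and relative entropy $\sigma^2|\lambda_k|^2+\re(\tau\overline{\lambda_k}^2)+O(|\lambda_k|^3)$. We sum over $k\in I$ with \eqref{riemann}. For $R$ large, and then $N$ large,
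\begin{gather*}
|\tilde\EE Y(0)-q_0\rho^{-1}|\le\omega u,\qquad|\tilde\EE Y'(0)-\eta(q_0\rho^{-2}+q_1\rho^{-3})|\le\omega u,\qquad\tilde\EE\|Y-\tilde\EE Y\|^2\le2,\\
\KL(\tilde\PP|\PP)\le|q_0|^2\rho^{-1}+|q_1|^2\rho^{-3}+\omega u^2\le(1+5\eta)(u^2+1).
\end{gather*}
Moreover $\|\tilde\EE Y\|\le3\sum_k|\lambda_k|N^{-1/2}$, which is at most an absolute constant times $u$. So the function $F=T_jh+\tilde\EE Y$ satisfies
\[ |F(0)|\le\omega u,\qquad|F'(0)|\ge(\eta^2/2-\omega)u,\qquad\|F\|\le C_1u, \]
with $C_1\ge1$ absolute. Put $s=\eta^2/(32C_1)$. We may assume that $\omega<\eta^2s/16$. If $\|F_1-F\|\le\omega u$, then on $|\zeta|=s$,
\[ |F_1(\zeta)-F_1'(0)\zeta|\le2\omega u+4C_1us^2<\eta^2us/4\le|F_1'(0)\zeta|, \]
and $F_1$ has a zero by Rouch\'e's theorem. Thus $\operatorname{dist}(F,\mathcal Z)\ge\omega u$. As $T_jP_\infty=F+Y-\tilde\EE Y$, we get $\tilde\PP(D_j=1)\ge1-2(\omega u-1)^{-2}\ge1-\eta$ for $u\ge u_0$. Now \eqref{entropy} gives \eqref{onewindow}, provided $\eta$ is small and $u_0$ is large.
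\end{proof}

The other two lemmas will be combined with the elementary inequality
\begin{equation}\label{dominate}
\PP(\Hole)\ge\PP(|a_0|>x)\,\PP(\|P_\infty-a_0\|_r\le x),\qquad x>0.
\end{equation}

\begin{lemma}\label{peaks}
Fix $\gamma,\eps>0$, and let $E$ be the event $\|P_\infty-a_0\|_r\le(1+\eps)\sqrt{\gamma NL}$.
\begin{enumerate}
\item[(a)] If $\gamma>1$ and $a_0$ has a finite moment of some order larger than $2$, then $\PP(E)\to1$.
\item[(b)] If $\gamma<1$ and all the moments of $a_0$ are finite, then $\PP(E)\ge\exp(-N^{1-\gamma+o(1)})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the lemma]
Let $U=\sqrt{\gamma NL}$ and $m=\lceil4NL\rceil$. The sum $\sum_{k>m}|a_k|r^k$ tends to $0$ in mean. Choose $\eta\in(0,1/2)$ and $q>1/\eta$ with $\EE|a_0|^q<\infty$, with $\eta<\gamma/4$ in case (b), and put $K=N^\eta$. With probability tending to one, $|a_k|\le K$ for $1\le k\le m$. Given this event, these coefficients have mean $O(K^{1-q})=O(K/N)$, and the means contribute $O(K)=o(U)$ to the supremum. It is therefore enough to study the event $\|X\|_\infty\le(1+\eps/2)U$, where
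\[ X(z)=X_\xi(z)=\sum_{k=1}^m\xi_kr^kz^k \]
and the $\xi_k$ are i.i.d.\ and centered, with $|\xi_k|\le2K$ and $\EE|\xi_k|^2\le1$. Call $\mu$ their law.

Let $z_1,\dots,z_M$ be the $M$-th roots of unity, where $M=m\lceil L\rceil$. The variance of $\re(e^{i\varphi}X(z_j))$ is at most $\frac12\big(N+|\sum_{k=1}^m(rz_j)^{2k}|\big)\le N$. It is at most $(\frac12+o(1))N$ if $|1-z_j^2|\ge L/N$, which excludes $O(L^3)$ indices. Note that $KU=o(N)$. Bernstein's tail inequality, applied to a fine finite set of angles $\varphi$, shows that $\PP(|X(z_j)|\ge U)$ is at most $N^{-\gamma/2+o(1)}$ for the excluded indices and at most $N^{-\gamma+o(1)}$ for the others. Part (a) follows from the union bound and \eqref{grid}.

For (b), let $Y_j=\lfloor|X(z_j)|/U\rfloor$ and $Y=(Y_1,\dots,Y_M)$. Each $Y_j$ takes at most $N^2$ values, and we have just bounded $\PP(Y_j\ne0)$. By subadditivity, the Shannon entropy $H$ of $Y$ is at most $N^{1-\gamma+o(1)}$. Also $\EE Y_j\le\sqrt N/U=o(1)$. For each $y$ with $\pi_y:=\PP(Y=y)>0$, let $\mu^y$ be the law of the vector $\xi$ given $Y=y$. Then
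\[ \sum_y\pi_y\KL(\mu^y|\mu^{\otimes m})=\sum_y\pi_y\log(1/\pi_y)=H. \]

We construct on one probability space a vector $\xi$ with law $\mu^{\otimes m}$ and, for each $y$, a vector $\xi^y$ with law $\mu^y$. We proceed one coordinate at a time, as in Marton's coupling \cite{Mar}. At step $k$, let $\mu_k^y$ be the conditional law under $\mu^y$ of the $k$-th coordinate, given that the previous ones are $\xi_1^y,\dots,\xi_{k-1}^y$. Draw $\xi_k$ with law $\mu$, independently of the past. Then draw each $\xi_k^y$ so that $(\xi_k,\xi_k^y)$ is a maximal coupling of $\mu$ and $\mu_k^y$. The chain rule gives $\sum_k\sum_y\pi_y\EE\,\KL(\mu_k^y|\mu)=H$. By the inequalities of Pinsker and Cauchy--Schwarz,
\begin{equation}\label{hamming}
\sum_{k=1}^m\sum_y\pi_y\PP(\xi_k^y\ne\xi_k)\le\sqrt{mH}.
\end{equation}
Next take i.i.d.\ labels $y(1),\dots,y(m)$ with law $\pi$, independent of all these vectors, and set $\chi_k=\xi_k^{y(k)}$. Given all the variables of index less than $k$, the law of $\chi_k$ is $\sum_y\pi_y\mu_k^y$. By the chain rule and the convexity of relative entropy (compare \cite{GRST}),
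\begin{equation}\label{mixture}
\KL(\text{law of }\chi\,|\,\mu^{\otimes m})\le\sum_k\EE\,\KL\Big(\sum_y\pi_y\mu_k^y\,\Big|\,\mu\Big)\le H.
\end{equation}

Given $\xi$ and all the $\xi^y$, the $\chi_k$ are independent and $X_\chi$ has mean $\bar X=\sum_y\pi_yX_{\xi^y}$. For every $j$,
\[ |\bar X(z_j)|\le\sum_y\pi_y(1+y_j)U=(1+\EE Y_j)U, \]
so $\|\bar X\|_\infty\le(1+o(1))U$ by \eqref{grid}. The conditional variance of $\chi_k$ is at most $16K^2\sum_y\pi_y\mathbf 1_{\xi_k^y\ne\xi_k}$. By \eqref{SZ}, Jensen's inequality and \eqref{hamming},
\[ \EE\|X_\chi-\bar X\|_\infty\le CK\sqrt L\,(mH)^{1/4}\le N^{1/2+\eta-\gamma/4+o(1)}=o(U). \]
Hence $\|X_\chi\|_\infty\le(1+\eps/2)U$ with probability tending to one. We conclude with \eqref{mixture} and \eqref{entropy}.
\end{proof}

\begin{lemma}\label{flat}
There is a constant $C$ such that $\PP(\|P_\infty-a_0\|_r\le C\sqrt N)\ge e^{-CN}$ for $N$ large.
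\end{lemma}

\begin{proof}[Proof of the lemma]
Spencer's theorem \cite{Spe} states that $s\le M$ vectors of $[-1,1]^M$ have a signed sum whose coordinates are bounded by $C\sqrt{s\log(2M/s)}$. Apply it to real and imaginary parts at the $8m$-th roots of unity, and use \eqref{grid}. We find that polynomials $g_1,\dots,g_s$ of degree at most $m$, with $s\le m$, admit signs such that
\begin{equation}\label{spencer}
\Big\|\sum_i\pm g_i\Big\|_\infty\le C(sm)^{1/4}\max_i\|g_i\|_\infty.
\end{equation}

\emph{Step 1: one block.} Let $\xi_1,\dots,\xi_m$ be independent, centered and bounded by $K$. Let $\ell\ge1$ be an integer and $T=\lceil\log_2m\rceil$. We claim that, with an absolute constant $C$,
\begin{equation}\label{block}
\PP\Big(\Big\|\sum_{k=1}^m\xi_kz^k\Big\|_\infty\le CK\ell\sqrt m\Big)\ge2^{-2m/\ell-T-1}.
\end{equation}
The argument is a version of the successive rounding of \cite{LSV}. For each $k$, place independent copies of $\xi_k$ at the $2^T$ leaves of a binary tree, and label every node by the average of the leaves below it. For each height $i=T,\dots,1$, cut $\{1,\dots,m\}$ into $\lceil m/(\ell i^2)\rceil$ groups of size at most $\ell i^2$. A \emph{selection} assigns ``left'' or ``right'' to every group at every height. There are at most $2^{2m/\ell+T}\le8^m$ selections. A selection leads each index $k$ from the root of its tree to a leaf. Let $y_k^{(i)}$ be the label met at height $i$. Then $y_k^{(i-1)}=y_k^{(i)}\pm d_k^{(i)}$, where $d_k^{(i)}$ is half the difference between the labels of the two children, and the sign is the choice made by the group of $k$.

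For a fixed selection, $y^{(0)}$ has the law of $\xi$. So \eqref{block} follows from the union bound if, with probability at least $1/2$, some selection satisfies $\|\sum_ky_k^{(0)}z^k\|_\infty\le CK\ell\sqrt m$.

The vector $y^{(T)}$ does not depend on the selection, and $\sum_k|y_k^{(T)}|\le4K\sqrt m$ with probability at least $3/4$. For a fixed selection and a fixed height, the $d_k^{(i)}$ are independent and bounded by $K$, and $\EE\exp(c2^i|d_k^{(i)}|^2/K^2)\le2$ by Hoeffding's inequality. Hence, for a large absolute $C$, with probability at least $3/4$,
\[ \sum_k|d_k^{(i)}|^2\le CK^2m2^{-i}\qquad\text{for all selections and all heights}. \]
On these two events we build a selection from the top down. At height $i$, at most $Cm2^{-i/2}$ groups contain an index with $|d_k^{(i)}|>K2^{-i/4}$. For each of them, the sum of $d_k^{(i)}z^k$ over the group has norm at most $\ell i^2K$. For each other group it has norm at most $\ell i^2K2^{-i/4}$. Applying \eqref{spencer} to the two families separately, we find choices at height $i$ such that
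\[ \Big\|\sum_k\big(y_k^{(i-1)}-y_k^{(i)}\big)z^k\Big\|_\infty\le C\ell i^2K2^{-i/8}\sqrt m. \]
Summing over $i$ proves \eqref{block}.

\emph{Step 2: a centered truncation.} Let $\mu$ be the law of $a_0$, and let $V$ be the real span of its support. Since $\mu$ is centered, $\int(\re\bar ea)_+\,d\mu(a)>0$ for every unit vector $e\in V$. By compactness, these integrals restricted to $|a|\le K_0$ are all at least $c_0$, for some $K_0,c_0>0$. They form the support function of the compact convex set $\{\int\phi(a)a\,d\mu(a):0\le\phi\le\mathbf 1_{|a|\le K_0}\}$, which therefore contains the ball of radius $c_0$ of $V$. As $|\int_{|a|\le K}a\,d\mu|\le1/K$, this last integral equals $\int\phi(a)a\,d\mu$ for some $0\le\phi\le(c_0K)^{-1}\mathbf 1_{|a|\le K_0}$. For large $K$, the positive measure $\mu_K=(\mathbf 1_{|a|\le K}-\phi)\mu\le\mu$ is centered, carried by $|a|\le K$, and of mass at least $1-C/K$.

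\emph{Step 3: all the blocks.} Let $m=\lceil2N\rceil$ and let $j_0$ be a large fixed integer. For $0\le j\le L$, apply \eqref{block} to the indices $jm<k\le(j+1)m$, with $K=\ell=(j+j_0)^2$ and the normalized measure $\mu_K$. Since $r^{jm}\le e^{-j}$, this block contributes at most $C(j+j_0)^4e^{-j}\sqrt N$ to $\|P_\infty-a_0\|_r$ with probability at least $\exp(-CN(j+j_0)^{-2}-CL)$. The sum of $|a_k|r^k$ over the indices beyond the last block has bounded mean. The lemma follows by independence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{reverse}, we have to estimate $\PP(\Hole)$.

\paragraph{Proof of 1.} Put $G=\PP(|a_0|>\sqrt{NL})=N^{-\nu/2+o(1)}$. Inequality \eqref{dominate}, Lemma \ref{peaks}(a) and regular variation give $\liminf\PP(\Hole)/G\ge1$.

For the upper bound, fix $\gamma<1$ and $\eps>0$ with $(1+\eps)(\gamma+\eps)<1$. Fix also $1<q<\min(2,\nu/2)$ and $0<\eta<(q-1)/\nu$, and let $W'=W-|a_0|^2$. The event $\Hole$ is covered by
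\begin{align*}
E_1&=\{|a_0|^2>\gamma NL\},& E_2&=\Hole\cap\{W\le(\gamma+\eps)NL\},\\
E_3&=\Hole\cap\{|a_0|\le N^{1/2-\eta}\},& E_4&=\{|a_0|>N^{1/2-\eta},\ W'>\eps NL\}.
\end{align*}
We have $\PP(E_1)\sim\gamma^{-\nu/2}G$, and $\PP(E_2)=o(G)$ by Lemma \ref{smallW}. For $E_3$, use Lemma \ref{smalla0} with $A=N^{1/2-\eta}$, $B=N^{\nu+1}$, $m=\lfloor N\rfloor$ and $\delta=L^2/\sqrt N$. The prefactor is $e^{o(N)}$, the arguments of $Q$ tend to $0$ uniformly, and $p<1$. Also $\PP(\|P_\infty\|_r>B)\le CN/B$ by Markov's inequality. So $\PP(E_3)\le e^{-cN}+CN^{-\nu}=o(G)$.

Finally, independent centered real variables satisfy $\EE|\sum X_k|^q\le2\sum\EE|X_k|^q$ \cite{vBE}. Hence $\EE|W'-\EE W'|^q\le CN$, while $\EE W'\le N$. By independence, $\PP(E_4)\le N^{-\nu/2+\nu\eta+o(1)}N^{1-q}=o(G)$. It remains to let $\gamma\uparrow1$.

\paragraph{Proof of 2.} We first check that if $\alpha\le2$, $0<b'<b$ and $x\ge N$, then
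\begin{equation}\label{Wtail}
\PP(W>x)\le CN\exp\big(-b'x^{\alpha/2}(1-CN/x)\big).
\end{equation}
Let $X_k=|a_k|^2r^{2k}$. We have
\[ \sum_k\PP(X_k>x)\le C\sum_k\exp\big(-b'x^{\alpha/2}e^{\alpha k/(2N)}\big)\le CNe^{-b'x^{\alpha/2}}. \]
Put $\lambda=b'x^{\alpha/2-1}$. If $X_k\le x$, then $\lambda X_k\le b'|a_k|^\alpha$. From $e^y\le1+ye^y$ we get $\EE(e^{\lambda X_k}\mathbf 1_{X_k\le x})\le1+C\lambda r^{2k}$. Thus $\PP(W>x,\ \sup_kX_k\le x)\le e^{-\lambda x+C\lambda N}$, which proves \eqref{Wtail}.

Now let $\alpha<2$ and $0<\gamma<1-\alpha/2$, and choose $\eps$ with $1-(1+\eps)\gamma>\alpha/2$. By \eqref{Wtail} and Lemma \ref{smallW} with $u^2=\gamma L$,
\[ \PP(\Hole)\le\exp\big(-(b'-o(1))(\gamma NL)^{\alpha/2}\big)+C\exp\big(-cN^{1-(1+\eps)\gamma}\big), \]
and the second term is negligible. For $1-\alpha/2<\gamma<1$ and any $\eps>0$, \eqref{dominate} and Lemma \ref{peaks}(b) give
\[ -\log\PP(\Hole)\le(b+o(1))(1+\eps)^\alpha(\gamma NL)^{\alpha/2}+N^{1-\gamma+o(1)}, \]
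and again the second term is negligible. Let $b'\to b$, $\eps\to0$ and $\gamma\to1-\alpha/2$.

\paragraph{Proof of 3.} For a large constant $u$, \eqref{Wtail} with $x=u^2N$ and Lemma \ref{smallW} give $\PP(\Hole)\le e^{-cN}$. Inequality \eqref{dominate} and Lemma \ref{flat} give $\PP(\Hole)\ge e^{-CN}$.

\paragraph{Proof of 4.} Let $\psi(x)=-\log Q(e^{-x})$ and $S=\kappa L$. We prove a more general statement. If $n=n(N)\in\NN\cup\{\infty\}$ satisfies $\liminf n/(NL)>0$, then
\begin{equation}\label{general}
-\log\PP(\Hole_n(r))\sim\mathcal I:=2N\int_{(S-n/(2N))_+}^S\psi(x)\,dx.
\end{equation}
Point (4) is the case $n=\infty$.

\emph{Step 1: the function $\psi$.} It is non-negative and non-decreasing, and it tends to $\log(1/p)\in(0,\infty]$. A disk can be covered by $Ce^{2y}$ disks whose radius is $e^y$ times smaller, so
\[ \psi(x+y)\le\psi(x)+2y+C\qquad(y\ge0). \]
Let $\Psi=\int_0^S\psi$. Then $cL\le\Psi\le CL^2$, and $cN\Psi\le\mathcal I\le2N\Psi$ by monotonicity. Integrating the inequality $\psi(S-y)\ge\psi(S)-2y-C$ gives $\psi(S)\le C\sqrt\Psi$. Consequently
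\begin{equation}\label{negligible}
N\log L\,\big(\psi(S)+\log L\big)=o(\mathcal I).
\end{equation}
Comparing sums with integrals, we deduce that
\begin{equation}\label{shift}
\sum_{k=1}^m\psi\Big(S-\frac k{2N}+O(\log L)\Big)\sim\mathcal I\qquad\text{whenever }m=\min\big(n,2NS+O(N\log L)\big).
\end{equation}

\emph{Step 2: the upper bound on the probability.} Let $A=(NL^3)^{1/\alpha}$ if $\alpha<\infty$, and let $A$ be a bound for $|a_0|$ if $\alpha=\infty$. Outside an event of probability at most $Ce^{-cNL^3}$, which is negligible, $|a_k|\le(k+1)A$ for all $k$. Then $\|P_n\|_r\le A(1-r)^{-2}\le AN^3=:B$. Apply Lemma \ref{smalla0} with $m=\min(n,\lfloor2NS\rfloor)$ and $\delta=L^2/\sqrt N$. The prefactor is $e^{o(N)}$, and
\[ 2\delta A\log(B/A)\,r^{-k}=\exp\Big(-S+\frac k{2N}+O(\log L)\Big). \]
By \eqref{shift}, $\PP(\Hole_n(r))\le e^{-(1-o(1))\mathcal I}$.

\emph{Step 3: the scheme of the lower bound.} Let $J=\lceil S+3\log L\rceil$ and $m=\min(n,\lfloor2NJ\rfloor)$. For $0\le j<J$, let $I_j$ be the block of the integers $k\le m$ with $2Nj<k\le2N(j+1)$. On this block $r^k\le e^{-j}$. We will condition on an event
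\[ \mathcal E=\{a_k\in E_k\text{ for }0\le k\le m\}, \]
where, for $k\in I_j$, the set $E_k$ is a point or a closed disk of radius at most $e^{j-J}$. Let
\[ e_k=\EE(a_k\,|\,a_k\in E_k),\qquad g(z)=a_0+\sum_{k=1}^me_kz^k. \]
Given $\mathcal E$, the coefficients of $(P_n-g)(rz)$ are independent and centered, and their variances add up to at most $CNJe^{-2J}$. We use \eqref{SZ} for the indices $k\le N^2$ and the triangle inequality for the others, and find
\[ \EE\big(\|P_n-g\|_r\,\big|\,\mathcal E\big)\le CL\sqrt Ne^{-J}\le CN^{1/\alpha}L^{-2}. \]
Therefore $\PP(\Hole_n(r))\ge\PP(\mathcal E)/2$ for large $N$, as soon as
\begin{equation}\label{target}
\inf_{|z|\le r}|g(z)|\ge cN^{1/\alpha}\quad\text{on }\mathcal E.
\end{equation}

To obtain \eqref{target} we use the following observation. Suppose that $v\ne0$ and that $\omega=a_0/v-1/2$ satisfies $|\omega|\ge1/4$ and $|\arg\omega|\le\pi/3$. Then
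\begin{equation}\label{cone}
\Big|a_0+\frac{vz}{1-z}\Big|\ge\frac1{20}\Big(|a_0|+\frac{|v|}{|1-z|}\Big),\qquad|z|<1.
\end{equation}
Indeed, the left side is $|v||\omega+\zeta|$, where $\zeta=\frac{1+z}{2(1-z)}$ has positive real part. The angle between $\omega$ and $\zeta$ is at most $5\pi/6$, so $|\omega+\zeta|\ge(|\omega|+|\zeta|)/4$. Moreover $|a_0/v|\le3|\omega|$ and $|1-z|^{-1}\le|\zeta|+2|\omega|$.

We now choose $v$ and $E_0$. By a covering argument, any fixed bounded set charged by the law of $a_0$ contains a point $v$, depending on $N$, such that the closed disk $\Delta$ of center $v$ and radius $N^{-2}$ has probability at least $cN^{-4}$. If $\alpha=\infty$, take such a point with $|v|\ge1/2$, and let $E_0=\Delta$.

If $\alpha<\infty$, fix $V\ge1$ and cut the plane into twelve sectors of angle $\pi/6$. In each sector where the law is unbounded, fix a bounded subset of $\{|z|\ge V\}$ with positive probability. For large $N$, one of these sectors carries at least a twelfth of $\PP(|a_0|>N^{1/\alpha})$. Let $E_0$ be its intersection with $\{|z|>N^{1/\alpha}\}$, and take $v$ as above in the subset fixed for this sector.

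In both cases $1/2\le|v|\le C$, $\PP(a_0\in E_0)\ge e^{-CN}$, and \eqref{cone} holds for every $a_0\in E_0$.

\emph{Step 4: laws with an atom.} Let $w$ be an atom of mass $p$. Here $\mathcal I\sim m\log(1/p)$, which has order $NL$. If $w=0$, take $E_k=\{0\}$ for $k\ge1$, so that $g=a_0$. If $w\ne0$ and $\alpha=\infty$, take $E_k=\{w\}$ for all $k$, this time including $k=0$. Then $|g(z)|=|w||1-z^{m+1}|/|1-z|\ge|w|/4$. In these two cases \eqref{target} holds and $-\log\PP(\mathcal E)\sim\mathcal I$.

Suppose that $w\ne0$ and $\alpha<\infty$. Fix an integer $\ell\ge1$, and let $V=1+200\ell|w|$ and $q=\lceil10N/\ell\rceil$. Take $E_k=\Delta$ for $k=\ell,2\ell,\dots,q\ell$, and $E_k=\{w\}$ for the other $k\ge1$. We sum the geometric series, using $r^{q\ell}\le e^{-5}$ and $|1-z^\ell|\le\ell|1-z|$. For $|z|\le r$,
\[ \Big|g(z)-a_0-\frac{vz^\ell}{1-z^\ell}\Big|\le\frac{e^{-5}|v|+(2\ell+2)|w|}{|1-z^\ell|}+\frac q{N^2}\le\frac{|v|}{20|1-z^\ell|}. \]
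By \eqref{cone} at the point $z^\ell$, we get $|g|\ge|a_0|/20$, which gives \eqref{target}. Moreover $-\log\PP(\mathcal E)\le m\log(1/p)+41NL/\ell$ for large $N$. Since $\ell$ is arbitrary, \eqref{general} follows.

\emph{Step 5: laws without atoms.} Now $\Psi/S\to\infty$, so $NL=o(\mathcal I)$. Take $V=1$, $j_0=\lceil4\log(\Psi/S)\rceil$ and $j_1=\lceil10\log L\rceil$. Then $j_0\to\infty$, $j_0\le j_1$ and $j_0NL=o(\mathcal I)$. We use one disk $E_k$ for all the indices $k$ of a block $I_j$, and call $-\log\PP(a_k\in E_k)$ the cost of $k$. By the tail assumption, a disk of radius at most $1$ and probability at least $e^{-y}/2$ lies in $D(0,C(1+y))$.
\begin{itemize}
\item For $j<j_0$, take $\Delta$. The total cost is at most $Cj_0NL=o(\mathcal I)$.
\item For $j_0\le j<j_1$, let $\theta_j=(\Psi/S)e^{-j/4}\le1$ and $x_j=(1-\theta_j)S$. By monotonicity, $\psi(x_j)\le\Psi/(\theta_jS)=e^{j/4}$. Consider a disk of radius $e^{-x_j}$ and probability at least $e^{-\psi(x_j)}/2$. By covering, it meets a disk of radius $e^{-J}$ and probability at least $c\exp(-\psi(S)-2(J-x_j))$. We take this second disk, which lies in $D(0,Ce^{j/4})$. We have $J-x_j=\theta_jS+O(\log L)$ and $\sum_j\theta_j\le C$, so the total cost is $o(\mathcal I)$ by \eqref{negligible}.
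\item For $j_1\le j<J$, take a disk of radius $e^{j-J}$ and probability at least $e^{-\psi(J-j)}/2$. It lies in $D(0,CL)\subset D(0,Ce^{j/4})$. By \eqref{shift}, the total cost is at most $(1+o(1))\mathcal I+m\log2=(1+o(1))\mathcal I$.
\end{itemize}
Thus $-\log\PP(\mathcal E)\le(1+o(1))\mathcal I$. The means $e_k$ are constant on each block. They are within $N^{-2}$ of $v$ for $j<j_0$, and bounded by $Ce^{j/4}$ for $j\ge j_0$. Hence, for $|z|\le r$,
\[ \Big|g(z)-a_0-\frac{vz}{1-z}\Big|\le\frac{2j_0}N+\frac{|v|e^{-j_0}+C\sum_{j\ge j_0}e^{-3j/4}}{|1-z|}=\frac{o(1)}{|1-z|}. \]
By \eqref{cone}, $|g|\ge|a_0|/20$. This gives \eqref{target} and completes the proof of \eqref{general}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
\textbf{Proof of 1.} Let $r=n^{-s/n}$, which may exceed $1$, and $\sigma=1+s_-$. By monotonicity in $k$,
\[ \frac1n\sum_{k=1}^n\Big(\kappa-\frac{sk}n\Big)_+=\int_0^1(\kappa-sy)_+\,dy+O(\sigma/n). \]
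It is therefore enough to show that
\begin{equation}\label{sumform}
-\log\PP(\Hole_n(r))=d\log n\sum_{k=1}^n\Big(\kappa-\frac{sk}n\Big)_++o(\sigma n\log n).
\end{equation}

Let $A=(\sigma n\log^2n)^{1/\alpha}$ if $\alpha<\infty$, and let $A$ be a bound for $|a_0|$ otherwise. Outside an event of probability at most $C\exp(-c\sigma n\log^2n)$, which is negligible, $|a_k|\le A$ for all $k\le n$. Then $\|P_n\|_r\le(n+1)An^{s_-}\le An^{2\sigma}=:B$. In Lemma \ref{smalla0} take $m=n$ and $\delta=\log^2n/\sqrt n$. The prefactor is $e^{o(n)}$, and the $k$-th argument of $Q$ is $n^{-\kappa+sk/n+o(\sigma)}$. Since $Q(\eps)\le\min(1,C\eps^d)$, we obtain the inequality $\ge$ in \eqref{sumform}.

For the converse, let $A=n^{1/\alpha}/2$, so that $\PP(|a_0|>A)\ge e^{-Cn}$, and put
\[ \eps_k=\frac{Ar^{-k}}{\sqrt n\log n}=n^{-\kappa+sk/n+o(1)},\qquad1\le k\le n. \]
Let the density be bounded below on the centered ball of radius $\eps_*\le1$. If $\eps_k\le\eps_*$, the law of $a_k$ dominates $c\eps_k^d$ times the uniform law on the centered ball of radius $\eps_k$. Replace the law of each such $a_k$ by this uniform law. All the variables $a_kr^k$, $1\le k\le n$, are then centered with variance at most $CA^2/(n\log^2n)$. By \eqref{SZ}, $\|P_n-a_0\|_r\le A$ with probability at least $1/2$ under the modified law. Hence
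\[ \PP(\Hole_n(r))\ge\frac12e^{-Cn}\prod_{k:\,\eps_k\le\eps_*}c\eps_k^d, \]
which gives the inequality $\le$ in \eqref{sumform}.

\paragraph{Proof of 2.} For $t=n^{s/n}$ we have $N=n/(2s\log n)$ and $2NS\sim\kappa n/s$. Since $\psi$ tends to $\log(1/p)$, \eqref{general} reads $-\log\PP(\Hole_n(1/t))\sim\log(1/p)\min(n,\kappa n/s)$. The corollary is the case $\kappa=p=1/2$.
\end{proof}

\section{Comments.}

For $\alpha=2$ we obtain only the order of magnitude, and we do not know whether $N^{-1}\log\PP(x^{(\infty)}\le t)$ always converges. The constant $\pi^2/6$ of \eqref{gauss} is not universal even within this class. Indeed, for a symmetric law one can take $\phi=0$ in the proof of Lemma \ref{flat}, and all the constants there become absolute. That proof and \eqref{dominate} then give, for every integer $j_0\ge2$,
\[ \limsup_{t\downarrow1}\ -\frac1N\log\PP(x^{(\infty)}\le t)\le C\big(bj_0^8+j_0^{-1}\big). \]
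The infimum of the right side over $j_0$ tends to $0$ with $b$.

Lemma \ref{smalla0} uses only the independence of the coefficients. It holds with the same proof when $a_k$ has its own concentration function $Q_k$, so it also applies to weighted power series. The lower bounds, on the other hand, use \eqref{standing}. We have not treated coefficients with a non-zero mean or an infinite variance.

\end{document}
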